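# Critical moment order over all estimators, for finite size observation of log-infinitely divisible random variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X=e^Y$, where the tail of $Y$ decays like $e^{-y^\rho}$. The sample moment of $n$ observations stops tracking $\mathbb E X^q$ at an order $q_c(n)\approx(\ln n)^{1-1/\rho}$. This contribution determines the order at which *every* estimator fails. Under a convexity constraint on the tail, that order is $q_c(n)$ itself. When $Y$ is infinitely divisible, with a Lévy measure obeying a lower bound, it is a constant times $q_c(n)\ln n/\ln\ln n$. The transition is sharp. The constant comes from the least superharmonic majorant of the signal-to-noise exponent of the Random Energy Model at complex temperature, and the same majorant gives the exact error exponent at lower orders. One confidence procedure, free of tuning parameters, attains these bounds and estimates the critical order. It also gives tail probabilities within a factor $1+o(1)$ down to $\exp[-(\ln n)^{(2\rho-1)/(\rho-1)+o(1)}]$, which is optimal. For the log-normal law, the critical order is $n^{1/6+o(1)}$.

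## 1. Introduction

**Motivation.** Let $X_1,\dots,X_n$ be independent copies of a positive variable $X=e^Y$ with finite moments of all positive orders. Which of these moments does the sample determine? Following Kagan and Nagaev [16], Angeletti, Bertin and Abry [1] asked this question for log-exponential-power laws. They answered it for the sample moment
$$S(n,q)=\frac1n\sum_{k=1}^nX_k^q .$$
Above a critical order $q_c(n)$, the values that dominate $\mathbb EX^q$ lie beyond the largest observation, and $\ln S(n,q)$ becomes linear in $q$. This is the glass transition of the Random Energy Model (REM). The corresponding limit laws are due to Ben Arous, Bogachev and Molchanov [6].

The same threshold governs importance sampling [10] and the usual estimators of large deviation functions [20]. Bounds for arbitrary estimators of normalizing constants are known when only a divergence constraint is assumed [7].

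The models that motivate the question have more structure. In continuous multiplicative cascades, the logarithm of the multiplier is infinitely divisible [3]. This is a nonparametric assumption, since it leaves a whole Lévy measure unknown. Estimation of that measure is well studied (see e.g. [17]). It does not appear to be known whether the assumption moves the critical order, or how far.

**Goals, Contributions and Outline.** The class of laws is described in Section 2. Section 3 defines a critical order that refers to no particular estimator, and computes it with its sharp constant. Section 4 gives an optimal procedure, its exact error exponent, and the range of tail probabilities that it reaches. Section 5 treats finitely dependent series. The longer proofs are in the appendices.

The mechanism is analytic continuation in $q$. Power laws for deterministic extrapolation are obtained in [5, 9], the latter for completely monotone functions. Complex analysis was combined with two-point lower bounds by Polyanskiy and Wu [19], and a gain of a factor $\ln n$ also occurs in the unseen species problem [18]. Here the noise level varies over a planar region of orders. For Gaussian energies, that region was found by Derrida [11] and analyzed rigorously by Kabluchko and Klimovsky [15]. The main work is to show that continuation from this region, weighted by the noise level, extracts all the information in the sample.

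## 2. Class of random variables

**Log-exponential-power law.** As in [1], the law $P$ of $Y$ has a continuous tail function
$$\bar F(y)=P(Y>y)=e^{-h(y)},$$
where $h$ is regularly varying with index $\rho>1$. No differentiability is assumed. Put
$$N=\ln n,\qquad h(y^\dagger)=N,\qquad q_c=\frac{\rho N}{y^\dagger},\qquad \alpha=\frac{\rho}{\rho-1}. \tag{1}$$
Then $q_c=N^{1/\alpha+o(1)}$ is asymptotically the critical order of [1].

For a law $Q$, write $\bar F_Q$ for its tail function and $\Lambda_Q(z)=\ln\mathbb E_Qe^{zY}$. The subscript is dropped when $Q=P$. An additive error $o(1)$ on $\Lambda(q)$ is a relative error $o(1)$ on $\mathbb EX^q$.

**Log-infinitely divisible law.** Let $\mathcal I$ be the class of all infinitely divisible laws without positive jumps. For $Q\in\mathcal I$ and $\Re z\ge0$,
$$\Lambda_Q(z)=bz+\frac{\sigma^2z^2}2+\int_0^\infty\big(e^{-zu}-1+zu\mathbf 1_{u\le1}\big)\,\nu_Q(du). \tag{2}$$

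**Consequences.** If a law $P$ as above is infinitely divisible, then $P\in\mathcal I$ and $\rho\ge2$. Indeed, a Poisson number of positive jumps would give $h(y)=O(y\ln y)$. Hence (2) holds, so $\Lambda(q)=O(q^2)$, and Chernoff's bound gives $h(y)\ge cy^2$ for large $y$. Moreover, as shown in Appendix B,
$$\Lambda(qz)/\Lambda(q)\to z^\alpha\quad(q\to\infty),\qquad\text{locally uniformly on }\mathbb H=\{\Re z>0\}. \tag{3}$$

**Departure from log-normality.** Define
$$J_Q(q)=3\Lambda_Q(2q)-3\Lambda_Q(q)-\Lambda_Q(3q)=\int_0^\infty(1-e^{-qu})^3\,\nu_Q(du). \tag{4}$$
The function $J$ is nondecreasing, and $J(q)/q^3$ is nonincreasing. The law is said to have *jump index* $\beta$ if $J(q)=q^{\beta+o(1)}$. When $\rho>2$, (3) gives $J\sim(3\cdot2^\alpha-3-3^\alpha)\Lambda$ with a positive coefficient, so that $\beta=\alpha$ automatically.

The impossibility results use one more condition: for some $c_0,\gamma>0$,
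$$\nu(du)\ge c_0\,J(1/u)\,\frac{du}u\ \text{ on }(0,1],\qquad \nu(du)\ge c_0\,e^{-\gamma u}\,du\ \text{ on }(0,\infty). \tag{R}$$
It leaves room to perturb $\nu$ in both directions. The positive results do not use it.

**Examples.**

- Totally skewed stable laws and their tempered versions have $\sigma=0$ and $\nu(du)=cu^{-1-\alpha}e^{-au}du$, with $1<\alpha<2$ and $a\ge0$. They satisfy (R), with $\beta=\alpha$.
- A Gaussian part together with $\nu(du)=cu^{-1-\beta}e^{-au}du$, $0<\beta<2$, gives $\rho=2$, jump index $\beta$, and (R).
- The log-normal law has $J=0$. It is treated separately.

## 3. Critical order: combining finite size effects with analytic continuation

### 3.1 Definition

A sequence of laws $Q_n$ is *indistinguishable* from $P$ if the total variation distance between $Q_n^{\otimes n}$ and $P^{\otimes n}$ tends to $0$.

Let $\mathcal F$ be a class of laws containing $P$. A sequence $\bar q(n)$ is a *critical order of $P$ in $\mathcal F$* if the following hold for every $\varepsilon>0$.

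**(a)** There are intervals computed from the sample which, under every $Q\in\mathcal F$, contain $\Lambda_Q(q)$ for all $q>0$ with probability at least $1-2/n$. Their maximal length over $q\le(1-\varepsilon)\bar q$ tends to $0$ in $P$-probability.

**(b)** For any $q_n\ge(1+\varepsilon)\bar q$, there are $Q_n\in\mathcal F$, indistinguishable from $P$, with $|\Lambda_{Q_n}(q_n)-\Lambda(q_n)|\to\infty$.

Under (b), any estimator misses $\mathbb EX^{q_n}$ by a diverging factor, with probability at least $1/2-o(1)$, under one of the two laws. Also, any interval with the coverage required in (a) has diverging length under $P$ itself. A critical order is therefore unique up to asymptotic equivalence.

### 3.2 Finite size effect at complex orders

Write $z=s+it$ and $\lambda(z)=z^\alpha/(\alpha-1)$. Define
$$g(z)=\Re\lambda(z)-\phi(s),\qquad
\phi(s)=\begin{cases}\frac12(\lambda(2s)-1),&0\le s\le\frac12,\\ \rho s-1,&\frac12\le s\le1,\\ \lambda(s),&s\ge1.\end{cases} \tag{5}$$

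The function $g$ is a signal-to-noise exponent for $S(n,zq_c)$. For real $0<x<1$, under the conditions of [6], the relative error of $S(n,xq_c)$ is $n^{-g(x)+o(1)}$. For $\rho=2$, the set
$$\Omega=\{z\in\mathbb H:g(z)>0\}$$
is the right half of the zero-free phase of the complex REM [11, 15]. These interpretations are not used in the proofs.

For $\rho\ge2$, let $U$ be the least superharmonic function on $\mathbb H$ that majorizes $g_+=\max(g,0)$. It depends only on $\rho$.

**Proposition 1.** *On $(0,\infty)$, $U$ is nonincreasing, and for some $c>0$*
$$\frac c{1+x}\le U(x)\le\min\Big(\frac12,\frac1{1+x}\Big). \tag{6}$$
*One has $U(x)>g_+(x)$ for $x>1/2$. The limit $A_\rho=\lim_{x\to\infty}xU(x)$ exists and lies in $[1/(2\pi^2),1]$.*

The proof is in Appendix A.

### 3.3 Phase transition and critical moment

A shape constraint does not move the threshold of [1]. Let $\mathcal C$ be the class of laws for which $-\ln\bar F_Q$ is convex. It contains all the examples of [1].

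**Proposition 2.** *If $h$ is convex, then $q_c(n)$ is the critical order of $P$ in $\mathcal C$.*

Infinite divisibility does move it. This is the main result.

**Theorem 1.** *Let $P$ be an infinitely divisible law as in Section 2, with jump index $\beta>0$, satisfying (R). Its critical order in $\mathcal I$ is*
$$q^\star(n)=\frac{A_\rho}{\beta\,(2-1/\rho)}\;q_c(n)\,\frac{\ln n}{\ln\ln n}. \tag{7}$$
*For $\rho>2$, the prefactor is $A_\rho(\rho-1)/(2\rho-1)$ and depends only on $\rho$. Property (a) holds without (R).*

For the log-normal law, $q_c$ is of order $\sqrt{\ln n}$, and the gain is much larger.

**Proposition 3.** *Let $P$ be Gaussian and $\mathcal F=\mathcal I$. The conclusion of (a) holds up to any order that is $o((n/\ln n)^{1/6})$. The conclusion of (b) holds whenever $q_n/n^{1/6}\to\infty$.*

Theorem 1 is proved in Section 4.2, and the two propositions in Appendix E.

## 4. Estimation

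### 4.1 Estimation of the moments

#### 4.1.1 Definition

Let $\bar F_n$ be the empirical tail function of the $Y_k=\ln X_k$, and put
$$\mathcal B_n=\Big\{Q:\ \sup_y\Big|\sqrt{\bar F_Q(y)}-\sqrt{\bar F_n(y)}\Big|\le r_n\Big\},\qquad r_n=\frac{1+\sqrt{2\ln n}}{\sqrt n}. \tag{8}$$

The true law belongs to $\mathcal B_n$ with probability at least $1-2/n$. To see this, let $Z$ be binomial with parameters $(n,p)$. Relative entropy dominates squared Hellinger distance, so Chernoff's bound gives
$$\mathrm{Prob}\big(|\sqrt{Z/n}-\sqrt p|\ge r\big)\le2e^{-nr^2}.$$
Apply this to a uniform sample at the points $p=j/n$, with $r^2=2\ln n/n$. Monotonicity covers the other values of $p$ at the cost of $n^{-1/2}$, and the quantile transform covers all laws.

The interval for $\Lambda(q)$ is the convex hull of $\{\Lambda_Q(q):Q\in\mathcal F\cap\mathcal B_n\}$, or $\mathbb R$ if this set is empty. It has the coverage required in (a). Projecting a confidence band in this way is a classical device [13]. For $\mathcal F=\mathcal I$, the length of the interval is denoted by $W_n(q)$. Any point of the interval is an estimator, and no knowledge of $\rho$, $\beta$ or $q_c$ is needed.

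#### 4.1.2 Performance: theoretical analysis

**Theorem 2.** *Let $P$ be an infinitely divisible law as in Section 2, and let $0<\varepsilon<1/2$. There are $c,C>0$ such that the following hold for large $n$.*

*(i) On the event $P\in\mathcal B_n$, for all $0<q\le c\,q_c\ln n$,*
$$W_n(q)\le C\,(1+J(q))\,n^{-(1-\varepsilon)U(q/q_c)}. \tag{9}$$

*(ii) Assume (R). For any sequence $q_n\ge1$ there are $Q_n\in\mathcal I$, indistinguishable from $P$, with*
$$|\Lambda_{Q_n}(q_n)-\Lambda(q_n)|\ge c\,(1+J(q_n))\,n^{-(1+\varepsilon)U(q_n/q_c)}. \tag{10}$$
*Each $Q_n$ has the same Gaussian part as $P$, a Lévy measure between $\nu/2$ and $3\nu/2$, and a tail with $-\ln\bar F_{Q_n}(y)\sim h(y)$ as $y\to\infty$.*

The two parts are proved in Appendices B and C.

At $q=xq_c$, the optimal relative error on $\mathbb EX^q$ is thus $n^{-U(x)+o(1)}$. It decays polynomially for every fixed $x$, including throughout the glassy phase $x>1$. By Proposition 1, the sample moment is already suboptimal by a power of $n$ for $x>1/2$.

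When $\rho>2$, one has $J\asymp\Lambda$. The theorem then shows that the exponent $\ln\mathbb EX^q$ can be estimated with vanishing relative error, as $q\to\infty$, exactly when $q=o(q_c\ln n)$.

### 4.2 Estimation of the critical order

#### 4.2.1 Definition

For any fixed tolerance $\omega>0$, let
$$\hat q_n=\sup\{q:\ W_n(q')\le\omega\text{ for all }0<q'\le q\}.$$
Under every law in $\mathcal I$ and for every $n$, with probability at least $1-2/n$, all moments of order below $\hat q_n$ are determined within a factor $e^\omega$.

#### 4.2.2 Performance: theoretical analysis

**Corollary.** *Under the assumptions of Theorem 1, $\hat q_n/q^\star(n)\to1$ in probability.*

*Proof of Theorem 1 and of the corollary.* Take $q=rq_cN/\ln N$ with $r>0$ fixed. Then
$$\ln(1+J(q))=\big(\beta(2-1/\rho)+o(1)\big)\ln N,\qquad NU(q/q_c)=\big(A_\rho/r+o(1)\big)\ln N.$$
If $r$ is below the prefactor in (7), the right side of (9) tends to $0$ for small $\varepsilon$. If $r$ is above it, the right side of (10) tends to infinity for small $\varepsilon$. Both right sides are nondecreasing in the order, which gives (a) and (b).

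Finally, both $P$ and $Q_n$ lie in $\mathcal B_n$ with $P$-probability tending to $1$. So $W_n$ diverges in probability above the threshold, and the corollary follows. ∎

### 4.3 Estimation of tail probabilities

The frontier $y^\dagger$ of [1], at which $\bar F=1/n$, is displaced as well. Put $y^\star=\Lambda'(q^\star)$. By regular variation,
$$\bar F(y^\star)=\exp\big[-(\ln n)^{1+\alpha+o(1)}\big].$$

**Theorem 3.** *Make the assumptions of Theorem 1, and let $\varepsilon>0$.*

*(i) On the event $P\in\mathcal B_n$, one has $\bar F_Q(y)/\bar F(y)\to1$ uniformly over $Q\in\mathcal I\cap\mathcal B_n$ and $y\le(1-\varepsilon)y^\star$. This part does not need (R).*

*(ii) For any $y_n\ge(1+\varepsilon)y^\star$ and any real $b$, there are $Q_n\in\mathcal I$, indistinguishable from $P$, with $\bar F_{Q_n}(y_n)/\bar F(y_n)\to e^b$.*

The proof is in Appendix D. For comparison, methods based on regular variation of $h$ estimate the logarithm of a polynomially small probability [12]. Here the probability itself is estimated, at superpolynomially small levels.

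## 5. Correlated time series

In [1], dependence is described heuristically by an effective sample size proportional to $n/\tau$, where $\tau$ is a correlation length. This description is exact in the worst case over stationary $(\tau-1)$-dependent series with $\tau$ known. All the results above hold with $n^*=\lceil n/\tau\rceil$ in place of $n$, provided $n^*\to\infty$.

For the positive results, keep one observation in every $\tau$.

For the negative ones, let $Y'_j$ be i.i.d. with the prescribed marginal, and let $\xi_j$ be independent uniform labels. Put $Y_k=Y'_{j(k)}$, where $j(k)$ maximizes $\xi_j$ over $k\le j<k+\tau$. This series is stationary and $(\tau-1)$-dependent. Since $j(k+1)\ne j(k)$ has probability $2/(\tau+1)$, its first $n$ terms use on average at most $1+2n^*$ of the $Y'_j$. Condition on the labels and use subadditivity of total variation over products. Marginals that are indistinguishable from $n^*$ independent observations then give indistinguishable series.

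## 6. Conclusions

The order $q_c(n)$ limits all estimators when only the shape of the tail is constrained. Infinite divisibility raises the limit by a factor of order $\ln n/\ln\ln n$, and a single function $U$ gives both the sharp threshold and the optimal error below it.

The constant $A_\rho$ is characterized and bounded, but not obtained in closed form. For the log-normal law, a factor $(\ln n)^{1/6}$ separates the two bounds. For other laws violating (R), only the positive results are proved. Finally, the procedure involves an infinite-dimensional optimization and the gain in (7) grows slowly, so no claim is made about computing cost or moderate sample sizes.

## Appendix A. The superharmonic majorant

In all appendices, $c$ and $C$ denote positive constants independent of $n$ and of the order.

Let $\mathbb D=\{|z|\le1,\ \Re z\ge0\}$ and $\chi(z)=\Re\frac1{1+z}$. The function $\chi$ is positive and harmonic for $\Re z>-1$, and $\chi\ge1/2$ on $\mathbb D$.

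### A.1 Proof of Proposition 1

For $t>0$, $\partial_tg=-\rho\,\Im z^{\alpha-1}<0$. Thus $g$ decreases strictly in $|t|$. Since $\phi'\ge\lambda'$,
$$\frac{d}{dr}g(rz)\Big|_{r=1}=\alpha\Re\lambda(z)-s\phi'(s)\le s\lambda'(s)-s\phi'(s)\le0.$$
So $g$ is nonincreasing along rays, and $g\le g(0)=1/2$.

Convexity gives $\phi(s)\ge\rho s-1$, whence
$$(\alpha-1)\,g(e^{i\vartheta})\le\cos\alpha\vartheta-\alpha\cos\vartheta+\alpha-1 .$$
On $[0,\pi/2]$ the right side starts at $0$, decreases, and then increases to $\alpha-1-\sin\frac{(\alpha-1)\pi}2\le0$. Hence $g_+$ is supported in $\mathbb D$, and $g_+\le\min(1/2,\chi)$.

The lower semicontinuous regularization of the infimum of all superharmonic majorants is superharmonic [2, Ch. 5]. It still majorizes the continuous function $g_+$. So $U$ exists and $U\le\min(1/2,\chi)$. By Poisson modification, $U$ is harmonic outside $\mathbb D$.

For $r\ge1$, the function $U(z/r)$ is a superharmonic majorant of $g_+$. Hence $U(z)\le U(z/r)$, which proves monotonicity.

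Poisson's formula in $\Re z>2$ gives
$$xU(x)\to A_\rho=\frac1\pi\int U(2+it)\,dt\le1.$$
By the minimum principle, $U$ dominates the Poisson integral of $g_+(it)=\frac12(1-|t/t_0|^\alpha)_+$, where
$$t_0^\alpha=\frac{\alpha-1}{2\sin((\alpha-1)\pi/2)}\ge\frac1\pi .$$
Therefore $A_\rho\ge\alpha t_0/(\pi(\alpha+1))\ge1/(2\pi^2)$. Together with monotonicity, this proves (6).

In the strip $1/2<s<1$, the function $U-g$ is nonnegative, superharmonic and not identically zero, hence positive. For $x\ge1$, $g(x)=0<U(x)$. ∎

### A.2 Two approximation lemmas

**Lemma 1.** *Given $\varepsilon,x_0>0$, there are $\theta>0$ and a compact $K\subset\Omega$ with the following property. If $v\ge0$ is superharmonic on $\mathbb H$ and $v\ge g-\theta$ on $K$, then $v(x)\ge(1-\varepsilon)U(x)$ for all $x\ge x_0$.*

*Proof.* Choose $0<\delta<\min(x_0,1/2)$ such that $|g_+(z+\delta)-g_+(z)|\le\theta$ on $\mathbb H$. Let $K=\{\Re z\ge\delta,\ g\ge\theta\}$. Then $v\ge g_+-\theta$ for $\Re z\ge\delta$. So $v(z+\delta)+4\theta\chi(z)$ majorizes $g_+$, and hence $U$. By monotonicity,
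$$v(x)\ge U(x)-8\theta/(1+x).$$
Take $\theta$ small and use (6). ∎

**Lemma 2.** *Given $\varepsilon>0$, there are $\delta\in(0,1/2)$, $\kappa>0$ and a finite product with real coefficients,*
$$B(z)=\prod_j\frac{z-a_j}{z+\bar a_j+2\delta},\qquad\Re a_j>-\delta,$$
*such that $-\kappa\ln|B|>g_+$ on $\overline{\mathbb H}$, and $-\kappa\ln|B(x)|\le(1+\varepsilon)U(x)$ for all $x>0$.*

*Proof.* Fix $\theta>0$. Choose $\delta$ so small that $g_+$ varies by at most $\theta$ over distances $2\delta$, and $\chi\ge1/3$ on the closed $\delta/2$-neighbourhood $\mathbb D'$ of $\mathbb D$. The function
$$V(z)=U(z+\delta)+9\theta\chi(z)$$
is positive and superharmonic on $\Re z>-\delta$. It satisfies $V(z')\ge g_+(z)+2\theta$ whenever $z\in\mathbb D$ and $|z'-z|\le\delta/2$.

The Green function of this half-plane is $G(z,a)=\ln|z+\bar a+2\delta|-\ln|z-a|$. The balayage of $V$ onto $\mathbb D'$ is the Green potential of a finite measure on $\mathbb D'$. It is at most $V$, and equals $V$ in the interior of $\mathbb D'$ [2, Ch. 5].

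Convolve that measure with the uniform law on the disc of radius $\delta/4$. This does not increase the potential, and on $\mathbb D$ it replaces the potential by its disc average. The resulting measure $\mu$ has a bounded density and compact support in the half-plane. It is symmetric under conjugation, and
$$G\mu\ge g_++2\theta\ \text{ on }\mathbb D,\qquad G\mu(x)\le U(x)+\frac{9\theta}{1+x}\quad(x>0).$$

Now move the mass of each square of the grid $\ell\mathbb Z^2$ to its centre, and round it down to a multiple of $\kappa=\ell^3$. The resulting measures $\mu_\ell$ converge weakly to $\mu$ as $\ell\to0$. Split
$$G(z,a)=G_r(z,a)+\ln_+\frac r{|z-a|}.$$
For fixed $r>0$, consider the functions $(1+|z|)G_r(z,\cdot)$ with $z\in\mathbb D\cup(0,\infty)$. They are bounded and equicontinuous near the support of $\mu$, because $xG(x,a)\to2(\Re a+\delta)$ uniformly there as $x\to\infty$. So $(1+|z|)|G_r\mu_\ell-G_r\mu|\to0$ uniformly in such $z$.

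The second kernel is nonnegative and vanishes for large $|z|$. Its integral against $\mu$ is $O(r^2)$. For real $z=x$, its integral against $\mu_\ell$ is also $O(r^2)$. Indeed, each centre $a$ is at distance at least $\ell/2$ from the real axis, so $|x-a'|\le3|x-a|$ for all $a'$ in its square.

Taking $r$ small, and then $\ell$ small, gives
$$G\mu_\ell\ge g_++\theta\ \text{ on }\mathbb D,\qquad G\mu_\ell(x)\le U(x)+\frac{10\theta}{1+x}.$$
Finally, $G\mu_\ell=-\kappa\ln|B|$ for a product of the stated form, and it is positive on $\overline{\mathbb H}$. Take $\theta$ small and use (6). ∎

## Appendix B. Upper bound: proof of Theorem 2(i)

### B.1 An a priori bound

**Lemma 3.** *Let $P,Q$ be any laws in $\mathcal I$, and let $q>0$. Put $D=\Lambda_Q-\Lambda_P$ and $E_q=\max_{j=1,2,3}|D(jq)|$. For a universal constant $C_0\ge1$,*
$$|D(z)|\le C_0\,(J_P(q)+E_q)\,|1+z/q|^3\qquad(\Re z\ge0).$$

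*Proof.* Rescale to $q=1$, and put
$$R_Q(z)=\int\big[e^{-zu}-1+(zu-z^2u^2/2)\mathbf 1_{u\le1}\big]\,\nu_Q(du).$$
The integrand is bounded by $|z|^3u^3/6$ for $u\le1$, and by $2$ otherwise. Thus $|R_Q(z)|\le CJ_Q(1)|1+z|^3$, and likewise for $P$. By (4), $J_Q(1)\le J_P(1)+7E_1$.

The difference $D-R_Q+R_P$ has the form $b_1z+b_2z^2$. Its values at $1$ and $2$ bound $|b_1|+|b_2|$ by $C(J_P(1)+E_1)$. ∎

Apply the lemma with $P$ the point mass at $0$, and use Vitali's theorem. It follows that *functions of the form (2) that converge to $\lambda$ on a real interval $[a,3a]$, $a>0$, converge locally uniformly on $\mathbb H$.*

### B.2 Convergence of the exponents

From here to the end of Appendix C, $Y$ is replaced by $q_cY$, unless stated otherwise. The order $q$ becomes $x=q/q_c$, the frontier $y^\dagger$ becomes $\rho N$, and $\bar F,\Lambda,J,\nu$ refer to the rescaled law. By regular variation,
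$$\bar F(Nv)=e^{-NI(v)+o(N)},\qquad I(v)=(v/\rho)^\rho, \tag{11}$$
uniformly for bounded $v\ge0$. The Legendre transform of $I$ is $\lambda$.

Let $\mathcal N_n$ be the set of laws with $\sup_y|\sqrt{\bar F_Q}-\sqrt{\bar F}|\le2r_n$. It contains $\mathcal B_n$ when $P\in\mathcal B_n$. It is therefore enough to consider an arbitrary sequence $Q=Q_n\in\mathcal I\cap\mathcal N_n$ and to bound $D=\Lambda_Q-\Lambda$. Since $r_n^2=n^{-1+o(1)}$, (11) also holds for $\bar F_Q$ at each $v\in(0,\rho)$.

**Lemma 4.** *$\Lambda_Q/N\to\lambda$ locally uniformly on $\mathbb H$.*

*Proof.* Let
$$\Gamma(s)=s\Lambda_Q'(s)-\Lambda_Q(s)=\frac{\sigma^2s^2}2+\int\big(1-(1+su)e^{-su}\big)\,\nu_Q(du).$$
It increases continuously from $0$, and $s^2\Lambda_Q''(s)\le2\Gamma(s)$.

If $\Gamma(\infty)<\infty$, then $Q$ has an atom of mass $e^{-\Gamma(\infty)}$ at the top of its support. In that case $\bar F_Q$ takes no value in $(0,e^{-\Gamma(\infty)})$, and (11) forces $\Gamma(\infty)\ge(1-o(1))N$.

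So, for $\theta\in(0,1)$ and large $n$, one may define $s_\theta$ by $\Gamma(s_\theta)=\theta N$. Put $y_\theta=\Lambda_Q'(s_\theta)$. Then $dy_\theta/d\theta=N/s_\theta$, so $y_\theta$ is concave in $\theta$.

Chernoff's bound gives $\bar F_Q(y_\theta)\le e^{-\theta N}$. By (11),
$$\liminf y_\theta/N\ge\rho\theta^{1/\rho}.$$
Under the law tilted by $e^{s_\theta Y}$, the variance of $Y$ is at most $2N/s_\theta^2$. Chebyshev's inequality then gives
$$\bar F_Q\big(y_\theta-2\sqrt N/s_\theta\big)\ge\tfrac12e^{-\theta N-2\sqrt N}.$$
Since $y_\theta\ge y_\theta-y_{\theta/2}\ge\theta N/(2s_\theta)$, the shift $2\sqrt N/s_\theta$ is $o(y_\theta)$. By (11) again, $y_\theta/N\to\rho\theta^{1/\rho}$.

Derivatives of concave functions converge to the derivative of a differentiable limit, so $s_\theta\to\theta^{1/\alpha}$. By monotonicity, $\Gamma(s)/N\to s^\alpha$ and $\Lambda_Q'(s)/N\to\rho s^{\alpha-1}$ for $0<s<1$. Hence $\Lambda_Q/N\to\lambda$ on $(0,1)$, and the remark after Lemma 3 applies. ∎

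Taking $Q=P$ proves (3), because $q_c(n)\to\infty$ and $q_c(n+1)/q_c(n)\to1$.

### B.3 Precision inside $\Omega$

Let $\Delta=|\bar F_Q-\bar F|$. By definition of $\mathcal N_n$,
$$\Delta\le4r_n\sqrt{\bar F}+4r_n^2. \tag{12}$$
For $y\le\rho N$ one has $\bar F(y)\ge1/n$, so $\Delta\le e^{o(N)}\sqrt{\bar F/n}$. For $y\ge\rho N$, Lemma 4 and Chernoff's bound at order $1$ give
$$\Delta(y)\le e^{-N+o(N)}e^{-(y-\rho N)}. \tag{13}$$

Use $\mathbb E_Qe^{zY}=z\int e^{zy}\bar F_Q(y)\,dy$, and split the integral at $0$ and $\rho N$. For $0<s<1$,
$$\max_{0\le v\le\rho}\big[sv-\tfrac12(1+I(v))\big]=\phi(s)\ge\max(-\tfrac12,\ \rho s-1).$$
Therefore, uniformly in $0<s<1$,
$$\big|e^{\Lambda_Q(z)}-e^{\Lambda(z)}\big|\le\frac{|z|}{s(1-s)}\,e^{N\phi(s)+o(N)}. \tag{14}$$

By Lemma 4 for $P$, this gives $|e^D-1|\le e^{-Ng+o(N)}$ on compact subsets of $\Omega$. Each point of $\Omega$ is joined by a vertical segment in $\Omega$ to the real axis, where $D$ is real. So $D$ is close to $0$ rather than to another multiple of $2\pi i$:
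$$|D|\le e^{-Ng+o(N)}\quad\text{on compact subsets of }\Omega. \tag{15}$$

### B.4 Continuation

Choose $x_0\in(0,1/2)$ with $\phi(x_0)<-(1-\varepsilon)/2$. For $0<x\le x_0$, (14) and $e^{\Lambda(x)}\ge\bar F(0)$ give $|D(x)|\le n^{-(1-\varepsilon)/2}$. This suffices, since $U\le1/2$.

For $x\ge x_0$, and $D$ not identically zero, consider
$$v(z)=-\frac1N\ln\left|\frac{D(z)}{C_0\,(1+J(x)+E_x)\,(1+z/x)^3}\right| .$$
It is superharmonic, and nonnegative by Lemma 3. The denominator has modulus at least $1$. By (15), the hypothesis of Lemma 1 therefore holds for large $n$, uniformly in $x$. Consequently,
$$|D(jx)|\le64\,C_0\,(1+J(x)+E_x)\,e^{-(1-\varepsilon)NU(jx)},\qquad j=1,2,3. \tag{16}$$

If $x\le cN$ with $c$ small, (6) gives $64C_0e^{-NU(3x)/2}\le1/2$. The maximum of (16) over $j$ then yields $E_x\le1+J(x)$. Substituting this into (16) with $j=1$ proves (9). ∎

## Appendix C. Lower bound: proof of Theorem 2(ii)

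### C.1 Reduction

Let $\gamma_n=\gamma/q_c$, which tends to $0$. Let $\nu_0$ equal $\nu$ on $(0,q_c]$, and $(c_0/q_c)e^{-\gamma_nu}du$ on $(q_c,\infty)$. By (R), $\nu-\nu_0$ is a positive measure, and its total mass is finite and independent of $n$. Thus $P=P_0*P'$, where $P_0\in\mathcal I$ has Lévy measure $\nu_0$, and $P'$ is compound Poisson with negative jumps.

Subtracting an independent nonnegative compound Poisson variable of rate $m$ multiplies a tail function by a factor between $e^{-m}$ and $1$. Hence
$$\bar F\le\bar F_{P_0}\le C\bar F,\qquad|\Lambda_0-\Lambda|\le C\ \text{ on }\overline{\mathbb H},$$
where $\Lambda_0=\Lambda_{P_0}$. Moreover, $\Lambda_0$ extends to $\Re z>-\gamma_n$. Its value at $s_n=-3\gamma_n/4$ does not depend on $n$.

A law $P_1$ with exponent $\Lambda_0+D$ is constructed below, and $Q_n=P_1*P'$. Convolution does not increase Hellinger distance, so it suffices to compare $P_1$ with $P_0$.

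### C.2 Construction

Let $x=q_n/q_c$ and $L=N+x$. Take $B,\kappa,\delta$ from Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$, and put $k=\lceil N/\kappa\rceil$. For a small constant $c_1$ and any real $a$ with $|a|\le c_1J(L)$, define
$$D(z)=a\,B(z)^k\,\frac{(z/L)^8}{(1+z/L)^{10}} . \tag{17}$$
This rational function has its poles in $\Re z<-\delta$. It is $O(|z|^{-2})$ at infinity and vanishes at $0$. Therefore
$$D(z)=\int_0^\infty(e^{-zu}-1)\,f(u)\,du,\qquad f(u)=\frac{e^{-\delta u}}{2\pi}\int D(-\delta+it)\,e^{itu}\,dt,$$
and $f$ is real.

To bound $f$, take $z=-\delta+it$ and put $w=1+|t|$. On this line $|B|=1$, and $B(\infty)=1$. So $|B'/B|\le C/w^2$ on the disc of radius $cw$ about $z$. Since $k\le CL$, one has $|B^k|\le C$ on the smaller disc of radius $cw^2/(L+w)$. On that disc,
$$|D|\le C|a|\,\frac{L^2w^8}{(L+w)^{10}} .$$
Cauchy's estimate gives $|D^{(4)}(z)|\le C|a|L^2/(L+w)^6$. Estimating the integral for $f$ directly, or after four integrations by parts, gives
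$$|f(u)|\le C|a|\,e^{-\delta u}\min(L,\ L^{-3}u^{-4})\le Cc_1\,e^{-\delta u}\,\frac{J(1/u)}u .$$
The last step uses the two monotonicity properties of $J$.

For $u\le q_c$, compare this with the first part of (R). For $u>q_c$, use $\gamma_n<\delta$ and the fact that $J(1/q_c)$ does not depend on $n$. In both cases $|f(u)|\,du\le\nu_0(du)/2$ if $c_1$ is small.

Thus $\Lambda_0+D$ is the exponent of a law $P_1\in\mathcal I$. The Lévy measures of $Q_n$ and $P$ differ by the finite measure $f(u)\,du$, and the two laws coincide after convolution with suitable negative compound Poisson laws. So $\ln(\bar F_{Q_n}/\bar F)$ is bounded for each $n$. This proves the structural assertions of the theorem.

### C.3 Separation

Take $a=c_1J(L)\ge c_1J(x)$. By Lemma 2,
$$|D(x)|\ge c\,J(x)\,(1+N/x)^{-8}\,e^{-(1+\varepsilon/2)NU(x)}.$$
For $x\ge1$, (6) gives $NU(x)\ge cN/x$. For $1/q_c\le x\le1$, it gives $NU(x)\ge cN$, while $N/x\le N^{O(1)}$. In both cases
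$$(1+N/x)^{-8}\ge c\,e^{-\varepsilon NU(x)/2}.$$
Since $J(x)\ge J(1/q_c)>0$, this proves (10).

### C.4 Indistinguishability

This step holds for every admissible $a$. Let $M_0=e^{\Lambda_0}$ and $M_1=M_0e^D$. The claim is that, for some $\eta>0$ and all large $n$,
$$\int|M_1-M_0|(s+it)\,dt\le e^{N(\phi(s_+)-\eta)}\qquad(s_n\le s\le1/2). \tag{18}$$

First, $J(L)\le L^3J(1)\le CL^3N$, so $|a|L^{-8}\to0$. By Lemma 2 and compactness, for each $T$ there is $\eta_T>0$ such that, for large $n$,
$$|D(s+it)|\le e^{-N(g_+(s_++it)+\eta_T)}\qquad(s_n\le s\le\tfrac12,\ |t|\le T). \tag{19}$$

Next, the function
$$\Psi(s,t)=\Lambda_0(s)-\Re\Lambda_0(s+it)=\frac{\sigma^2t^2}2+\int e^{-su}(1-\cos tu)\,\nu_0(du)$$
is nonincreasing in $s$. For $|t|\ge1$, (3) and convexity of $\Lambda$ give
$$\Psi(s,t)\ge\Psi(|t|,t)\ge c\Lambda(|t|)\ge cN|t|.$$
The corresponding function for $P_1$ is at least $\Psi/2$. Also $M_1(s)\le2M_0(s)\le e^{CN}$. So, for $T$ large and fixed, the range $|t|>T$ contributes at most $e^{-N}$ to (18). This is negligible, since $\phi\ge-1/2$.

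By convexity and Lemma 4, $\Lambda_0(s)\le N\lambda(s_+)+o(N)$ uniformly on $[s_n,1/2]$. Bound $\Psi(s,t)$ below by $\Psi(\max(s,s'),t)$, apply Lemma 4, and let $s'\downarrow0$. This gives, uniformly for $|t|\le T$,
$$\Re\Lambda_0(s+it)\le N\Re\lambda(s_++it)+o(N).$$
Together with (19) and $|M_1-M_0|\le2|M_0D|$, this proves (18).

By Fourier inversion, $P_0$ and $P_1$ have densities $p_0$ and $p_1$, and
$$|p_1-p_0|(y)\le e^{-sy+N(\phi(s_+)-\eta)}\qquad(s_n\le s\le1/2).$$
Choose $s=1/2$ for $y>\rho N$, and $s=s_n$ for $y<0$. In between, choose $s$ with $N\lambda'(2s)=y$. With $y_\pm=\max(\pm y,0)$, this gives
$$\int_{\rho N}^\infty|p_1-p_0|\le2n^{-1-\eta},\qquad (p_1-p_0)^2(y)\le n^{-1-2\eta}\,e^{-NI(y_+/N)-\frac32\gamma_ny_-}\quad(y\le\rho N). \tag{20}$$

It remains to bound $p_0$ from below. By (R), $P_0$ is the law of $Y'-Z$, where $Z$ is an independent compound Poisson variable with Lévy density $(c_0/q_c)e^{-\gamma_nu}$ on $(0,\infty)$. Its rate is $c_0/\gamma$, so the tail of $Y'$ lies between $\bar F$ and $C\bar F$. Keeping only the event that $Z$ has exactly one jump gives, almost everywhere,
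$$p_0(y)\ge\frac c{q_c}\,e^{-\gamma_n(2\rho N-y)}\,\mathrm{Prob}(y<Y'\le2\rho N).$$
For $y\le\rho N$, the probability is at least $\bar F(y)/2$, because $\bar F(2\rho N)=o(1/n)$. By (11),
$$p_0(y)\ge e^{-NI(y_+/N)-\gamma_ny_--o(N)}.$$

Combining this with (20),
$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le\int_{-\infty}^{\rho N}\frac{(p_1-p_0)^2}{p_0}+\int_{\rho N}^\infty|p_1-p_0|\le n^{-1-\eta+o(1)} .$$
Squared Hellinger distance is subadditive over products. Hence $Q_n$ is indistinguishable from $P$. ∎

## Appendix D. Tail probabilities: proof of Theorem 3

The original units are used again. The lemma below is a uniform form of the classical saddle-point estimate.

**Lemma 5.** *Let $q=q_n\to\infty$, $y=\Lambda'(q)$ and $Q=Q_n\in\mathcal I$. If $D=\Lambda_Q-\Lambda$ is bounded on $[q/3,q]$ uniformly in $n$, then $\bar F_Q(y)/\bar F(y)=e^{D(q)+o(1)}$.*

*Proof.* Let $H=(\alpha-1)\Lambda(q)$, which tends to infinity. By (3) and the remark after Lemma 3, $\Lambda_Q(qz)/H\to\lambda(z)$ locally uniformly on $\mathbb H$. In particular $q^2D''=o(H)$ on $[q/3,q]$. Since $D$ is bounded there, Taylor's formula with step $Kq/\sqrt H$ gives
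$$|qD'(q)|\le\big(C/K+o(1)\big)\sqrt H$$
for every fixed $K$. Hence $qD'(q)=o(\sqrt H)$.

Tilt $Q$ by $e^{qY}$. Let $\tilde{\mathbb E}$ be the tilted expectation, and $\varphi$ the tilted characteristic function of $V=q(Y-y)$. The convergence above gives $\varphi(t/\sqrt H)\to e^{-\alpha t^2/2}$. As $\Re\lambda(1+it)<\lambda(1)$ for $t\ne0$, it also gives $|\varphi(t)|\le e^{-c_THt^2}$ on each interval $[-T,T]$. By Fourier inversion,
$$\sqrt{2\pi\alpha H}\;\tilde{\mathbb E}\,\psi(V)\to\int\psi$$
for every continuous integrable $\psi$ with compactly supported Fourier transform.

The function $e^{-v}\mathbf 1_{v>0}$ has majorants and minorants of this kind with integrals arbitrarily close to $1$ [14]. Therefore
$$\bar F_Q(y)=e^{\Lambda_Q(q)-qy}\,\tilde{\mathbb E}\big[e^{-V}\mathbf 1_{V>0}\big]\sim\frac{e^{\Lambda_Q(q)-qy}}{\sqrt{2\pi\alpha H}} .$$
The same holds for $P$, and the lemma follows. ∎

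For (i), consider sequences $Q_n\in\mathcal I\cap\mathcal N_n$ and $y_n\le(1-\varepsilon)y^\star$, and argue along subsequences. If $y_n$ is bounded above, (12) suffices. If $y_n\to\infty$, write $y_n=\Lambda'(q_n)$. Since $\Lambda'$ is increasing and regularly varying with index $\alpha-1>0$, one has $q_n\le(1-\varepsilon')q^\star$ for some $\varepsilon'>0$. Appendix B and Section 4.2 give $D\to0$ uniformly on $[q_n/3,q_n]$, and Lemma 5 applies.

For (ii), likewise $y_n=\Lambda'(q_n)$ with $q_n\ge(1+\varepsilon')q^\star$. Use (17) with $x=q_n/q_c\to\infty$. The largest admissible $|a|$ gives $|D(x)|\to\infty$, so $a$ can be chosen to make $D(x)=b$. On $[x/3,x]$, the modulus of each factor of $B$ is increasing for large $x$, and so is the last factor in (17). Hence $|D|\le|b|$ there, and Lemma 5 applies. ∎

## Appendix E. Convex tails and the log-normal law

### E.1 Proof of Proposition 2

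For (a), use the rescaled units of Appendix B and take $Q\in\mathcal C\cap\mathcal N_n$. Relation (11) holds for $Q$ on $(0,\rho)$, and $I(\rho)=I'(\rho)=1$. Extend a chord of $-\ln\bar F_Q$ taken just below $\rho N$. For any $\theta>0$ and large $n$, this gives
$$-\ln\bar F_Q(y)\ge(1-\theta)(N+y-\rho N)\qquad(y\ge\rho N),$$
and likewise for $P$. This bound replaces (13) in the derivation of (14).

Also $e^{\Lambda(s)}\ge e^{sNv}\bar F(Nv)$, so taking $v=\lambda'(s)$ gives $\Lambda(s)\ge N\lambda(s)-o(N)$. For $\theta<\varepsilon$, it follows that
$$|e^{D(s)}-1|\le e^{-N(g(s)-\theta)+o(N)}$$
uniformly on $0<s\le1-\varepsilon$. This tends to $0$ if $\theta<g(1-\varepsilon)$.

For (b), the argument is of Bahadur–Savage type [4]. In the original units, let $y_1=(1+\theta)y^\dagger$. The right derivative $h'(y_1)$ is asymptotic to $(1+\theta)^{\rho-1}q_c$, hence smaller than $q_n$ if $\theta$ is small.

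Insert into the graph of $h$, at $y_1$, a segment of slope $h'(y_1)$ and horizontal length $R$. The new function is convex and equivalent to $h$ at infinity. The law it defines is within $\bar F(y_1)=o(1/n)$ of $P$ in total variation. Its moment of order $q_n$ is at least
$$\exp\big[q_ny_1-h(y_1)+R\,(q_n-h'(y_1))\big],$$
which can be made arbitrarily large through the choice of $R$. ∎

### E.2 Proof of Proposition 3

By an affine change of $Y$, take $P$ standard normal. Work in the original units.

Let $Q\in\mathcal I\cap\mathcal N_n$ and $s\in\{1,2,3\}$. The integral $\int e^{sy}\sqrt{\bar F(y)}\,dy$ is finite, and $e^{3y^\dagger}=n^{o(1)}$. Use (12) below $y^\dagger$ and (13) above it. This gives
$$|e^{\Lambda_Q(s)}-e^{\Lambda(s)}|\le Cr_n+n^{-1+o(1)}.$$
Since $J=0$, Lemma 3 yields $|D(q)|\le Cr_n(1+q)^3$ for all $q>0$. This proves the first assertion.

For the second, let $\xi=(Z+1-\Pi)/\sqrt2$, where $Z$ is standard normal and $\Pi$ is an independent Poisson variable of mean $1$. Let $Q\in\mathcal I$ be the law of $m^{-1/2}$ times the sum of $m$ independent copies of $\xi$.

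By [8, Theorem 1.1], the normalized sum of $m$ i.i.d. standardized variables with finite fourth moment and finite entropy has relative entropy $O(1/m)$ with respect to the normal law. By Pinsker's inequality, $Q$ is therefore indistinguishable from $P$ if $m/n\to\infty$.

With $v=q/\sqrt{2m}$,
$$|\Lambda_Q(q)-\Lambda(q)|=m\,\big|e^{-v}-1+v-v^2/2\big|\ge c\min\big(q^3/\sqrt m,\ q^2\big).$$
If $q_n/n^{1/6}\to\infty$, the choice $m=\lceil q_n^3\sqrt n\,\rceil$ makes both $m/n$ and this lower bound diverge. ∎
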